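# A Near-Optimal $T^{-3}$ Communication Rate for Nonconvex Optimization over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents often have to minimize a nonconvex objective under local convex constraints and coupled linear constraints. After $T$ communication rounds, gradient-type methods can leave a mean-square stationarity residual of order $1/T$. This paper shows that the best possible order is $1/T^3$, up to logarithms, when message size and local computation are unrestricted. We assume bounded local sets, a Lipschitz gradient, and couplings of bounded strength between neighbors only. The target is the stationarity condition of proximal ADMM with a discounted dual update, which is that of a quadratic penalty with some parameter $\varrho$. For $\varrho\ge1$, on any network of $N$ agents, a randomized method reaches root-mean-square residual $\eta$ in $O(\sqrt\varrho\,\eta^{-2/3}\log^{8/3}N)$ rounds. For small $\eta$, every method needs $\Omega(\sqrt\varrho\,\eta^{-2/3})$ rounds on a long enough path. Without coupled constraints, Euclidean $\epsilon$-stationarity therefore takes $\tilde\Theta(N^{1/3})$ rounds for fixed $\epsilon$. With feasible coupled constraints and bounded gradients, $\tilde O((N/\epsilon^2)^{5/6})$ rounds suffice without any constraint qualification. We do not claim that this last exponent is optimal.

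## 1 Introduction

A distributed algorithm scales well if its agents can decide without waiting for information from the whole network. This paper asks how far information must travel for problems of the form

$$
\min_{x=(x_i)_{i=1}^N}\ F(x)=g(x)+\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i. \tag{P}
$$

Agent $i$ owns $x_i\in\mathbb R^{n_i}$, the sets $X_i$ are compact and convex, and $F$ is smooth but possibly nonconvex. We write $A=(A_1,\dots,A_N)$ and $X=\prod_iX_i$. The agents are the nodes of a graph, and the objective and constraints couple only neighbors. In one *round*, every agent exchanges messages with its neighbors.

Yang, Jia, Xu, Guan and Spanos [1], motivated by smart buildings, proposed a proximal ADMM for (P) with the discounted dual update $\lambda^{k+1}=(1-\tau)\lambda^k+\rho(Ax^{k+1}-b)$. Its fixed points satisfy $Ax-b=\tau\lambda/\rho$ and $0\in\nabla F(x)+(1+\tau)A^\top\lambda+N_X(x)$. With $\varrho=\rho(1+\tau)/\tau$, their primal parts are exactly the zeros of

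$$
r(x):=\operatorname{dist}\big(0,\nabla H(x)+N_X(x)\big),\qquad H(x):=F(x)+\frac\varrho2\|Ax-b\|^2. \tag{1}
$$

The discount removes the need for a smooth last block or a constraint qualification. The analysis in [1] leaves open how many rounds are needed to make $r$ small, and how this number depends on the discount and the network size.

**Table 1.** Related approaches.

| Type | Main assumptions | Local work | Guarantee | Papers |
|---|---|---|---|---|
| 1 | Smooth last block, or discounted dual update | Proximal steps | Exact or approximate stationarity | [1]–[5] |
| 2 | Feasibility, or additional regularity | First-order steps | Accuracy exponent $3$, or $5/2$ | [6]–[8] |
| 3 | Second-order and regularity conditions | Overlapping subproblems | Linear rate (local, for nonlinear problems) | [11], [12] |
| 4 | Finitely many labels, local potential | Unrestricted | Local optimum in $O(\log^6N)$ rounds at bounded degree | [13] |
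| 5 | Lipschitz gradient, local coupling | Unrestricted | $r^2/N=\tilde\Theta(T^{-3})$ for fixed $\varrho$ | This paper |

Methods of Types 1 and 2 take one simple step per round. For first-order methods, the $1/T$ decay of the squared gradient cannot be improved in general, either centrally [9] or for consensus problems [10]. Type 3 methods do more work between rounds, but their rates rest on regularity that (P) need not have.

The closest work is that of Balliu et al. [13] (Type 4). They showed that optimizing beyond local optimality inside random clusters prevents long cascades of corrections, and we use this idea. Their guarantee holds at every node, whereas ours is in mean square. Their bound is quadratic in the ratio of the largest to the smallest improvement. A residual $\eta$ ensures an improvement of only order $\eta^2$, so that bound does not yield a fast rate for continuous problems.

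We count rounds only, as in the LOCAL model [14]. Under the assumptions of Section 3.1, our contributions are as follows.

- We give a *lifted proximal method* that reaches $r\le\eta\sqrt N$ in $\tilde O(\sqrt\varrho\,\eta^{-2/3})$ rounds on every network, whatever its diameter.
- We prove a lower bound that matches this in both $\varrho$ and $\eta$, up to logarithms, for all randomized methods.
- For feasible problems with bounded gradients, we obtain $\epsilon$-stationary solutions in the sense of [1] in $\tilde O((N/\epsilon^2)^{5/6})$ rounds, with no constraint qualification. Without coupled constraints the bound is $\tilde O((N/\epsilon^2)^{1/3})$. The method of [1] can need $N-1$ rounds for fixed $\epsilon<1$.

The method solves large nonconvex subproblems globally. It determines how much communication is necessary, and we make no claim about its computing time.

Section 2 presents the method and Section 3 proves the bounds. Section 4 gives an example and an application. Section 5 concludes.

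## 2 Lifted Proximal Method

### 2.1 Notations

We assume $N\ge2$. The hop distance is $d(i,j)$, the normal cone is $N_X$, and the projection is $\Pi_X$. Every product space $Z=\prod_iZ_i$ carries an inner-product norm with $\|z\|^2=\sum_i\|z_i\|^2$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$.

Initially, agent $i$ knows $X_i$, the function $\nabla_iF$, the constraints involving $x_i$, its neighbors, $N$, $\varrho$, and the constants of Section 3.1. It must output its own block $x_i$. The constants $L$ and $\ell$, defined there, bound the smoothness and the nonconvexity of $H$.

### 2.2 Algorithm

Fix an integer $W\ge2$ and set

$$
w=1/W,\qquad \beta=w/16,\qquad K=\lceil\log_2W\rceil,\qquad \mu=KwL,\qquad m=\lceil\sqrt{L/\ell}\,\rceil .
$$

The method has three ingredients.

**Random depths.** Each agent $u$ draws the first two arrival times $\sigma_{u,1}<\sigma_{u,2}$ of an independent unit-rate Poisson process. Agent $i$ gives the *token* $(u,k)$ the score

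$$
\tfrac2\beta\ln\sigma_{u,k}+d(u,i).
$$

Let $s_i\le s_i'$ be its two smallest scores. Its *depth* is $t_i=\lfloor(s_i'-s_i)/2\rfloor$. Agents of depth $0$ are *frozen*. The connected components of the remaining agents are *clusters*. This is a variant of the clustering of Miller, Peng and Xu [15]. We use two tokens per agent so that all depths have exactly the same law.

**Cluster step.** For a continuous $J$ on a compact product $Z$ and a point $z\in Z$, the operation $\mathrm{Step}(J,z)$ draws fresh depths. It returns a minimizer of $J$ among the points that agree with $z$ at the frozen agents. Ties are broken lexicographically.

**Lift.** Let $q\in\{1,W\}$. The *$q$-step lift of $J$ at $z$* is a function of paths $\gamma=(\gamma^1,\dots,\gamma^q)\in Z^q$ with fixed start $\gamma^0=z$:

$$
J^+(\gamma)=J(\gamma^q)+w\sum_{s=0}^{q-1}\Big[J(\gamma^s)+L\|\gamma^{s+1}-\gamma^s\|^2\Big]. \tag{2}
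$$

Agent $i$ owns $(\gamma_i^1,\dots,\gamma_i^q)$. The norm on paths is

$$
\|\gamma\|^2=\|\gamma^q\|^2+w\sum_{s=1}^{q-1}\|\gamma^s\|^2. \tag{3}
$$

Thus $J^+$ is again a function on a product over the same agents, and it can itself be lifted. For $q=1$, the lift is $J+wL\|\cdot-z\|^2$ up to a constant.

> **Algorithm 1: Lifted proximal method**
>
> 1. **Initialize.** Pick any $\bar x\in X$. Starting there, run $m$ accelerated projected gradient steps on $H+\frac\ell2\|\cdot-\bar x\|^2$ to obtain $x^0$. Set $J_0=H$ and $z_0=\mathrm{Step}(H,x^0)$.
> 2. **Path update.** For $k=0,\dots,K-1$, let $J_{k+1}$ be the $W$-step lift of $J_k$ at $z_k$, and set $z_{k+1}=\mathrm{Step}\big(J_{k+1},(z_k,\dots,z_k)\big)$.
> 3. **Read out.** Set $u_K=z_K$. For $k=K-1,\dots,0$, let $u_k$ be the endpoint of the path $u_{k+1}$.
> 4. **Proximal update.** Set $v_0=u_0$ and $Q_0=H+2\mu\|\cdot-v_0\|^2$. For $k=0,\dots,K-1$, set $Q_{k+1}=Q_k+wL\|\cdot-v_k\|^2$ and $v_{k+1}=\mathrm{Step}(Q_{k+1},v_k)$.
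> 5. **Output** $\hat x=\Pi_X\big(v_K-\nabla Q_K(v_K)/(7L)\big)$ and $\hat\lambda=\varrho(A\hat x-b)$.

Step 4 accumulates quadratic terms, as in the Borwein–Preiss principle [16] and in recursive regularization [17]. The new part is Step 2, which regularizes by the cost of a whole path. At level $k$, agent $i$ has $n_iW^k$ variables.

## 3 Convergence Analysis

### 3.1 Main assumptions

- **(A1)** Each $X_i$ is nonempty, compact and convex, with diameter at most $D$.
- **(A2)** $F$ is continuously differentiable near $X$, and
$$\|\nabla_iF(x)-\nabla_iF(y)\|\le\sum_j\ell_{ij}\|x_j-y_j\|\qquad\forall x,y\in X.$$
The matrix $(\ell_{ij})$ is symmetric and nonnegative, has row sums at most $\ell>0$, and vanishes at distinct nonadjacent pairs.
- **(A3)** Any two agents appearing in the same row of $A$ are adjacent, and $\sum_j\|A_i^\top A_j\|\le a$ for all $i$.

Suppose the graph has maximum degree $\Delta$ and $\nabla_iF$ depends only on agent $i$ and its neighbors. Then the Lipschitz assumption of [1] gives (A2) with $\ell=(\Delta+1)(L_f+L_g)$.

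Fix $\varrho\ge0$ and put

$$
L_{ij}=\ell_{ij}+\varrho\|A_i^\top A_j\|,\qquad L=\ell+a\varrho .
$$

Then $\nabla H$ is $L$-Lipschitz on $X$, and $H+\frac\ell2\|\cdot\|^2$ is convex on $X$.

### 3.2 Main results

The proof has two main steps. We first show that every lift contracts the optimality gap. We then transfer near-optimality of the last lift back to $H$.

Call a continuous function $J$ on a compact product $Z$ *locally coupled* if, for all $i\ne j$ and $y,z\in Z$,

$$
\big|J(z^{[ij]})-J(z^{[i]})-J(z^{[j]})+J(z)\big|\le L_{ij}\|y_i-z_i\|\,\|y_j-z_j\|. \tag{4}
$$

Here the brackets list the blocks of $z$ that are replaced by those of $y$.

Integrating $\nabla_iH$ along a segment shows that $H$ is locally coupled. Separable terms cancel in (4), and the squared distances in (2) are separable. By (3) and the Cauchy–Schwarz inequality, a lift therefore satisfies (4) with the same $L_{ij}$. Hence all $J_k$ and $Q_k$ are locally coupled.

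**Proposition 1.** *The depths have the following properties.*

1. *$|t_i-t_j|\le1$ for adjacent $i,j$.*
2. *All $t_i$ have the same law, and $\Pr(t_i=s)\le\beta$ for every $s$.*
3. *For $\alpha\in(0,1)$, with probability at least $1-\alpha$, a cluster step of Algorithm 1 can be executed in $O(W\log(N/\alpha))$ rounds.*

**Proof of Prop. 1:** See Appendix A.

The next proposition turns a path of the whole network into one that leaves the frozen agents in place. Each agent follows the path until the time equals its depth. This plays the role of the IMS localization formula for quadratic forms [18].

**Proposition 2.** *Let $J\ge0$ be locally coupled and let $\gamma^0,\dots,\gamma^q\in Z$ be fixed. Define $\tilde\gamma_i^s=\gamma_i^{\min(s,t_i)}$. Then, for $0\le s\le q$,*

$$
\mathbb E\,J(\tilde\gamma^s)\le J(\gamma^s)+\beta\sum_{p=0}^{s-1}\Big[J(\gamma^p)+\frac L2\|\gamma^{p+1}-\gamma^p\|^2\Big]. \tag{5}
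$$

**Proof of Prop. 2:** See Appendix B.

Define the gaps $\Gamma_k=J_k(z_k)-\min J_k$ and $\Gamma_k'=Q_k(v_k)-\min Q_k$.

**Proposition 3.** *For $0\le k\le K$,*

$$
\mathbb E\Gamma_0\le w\sqrt{L\ell}\,ND^2,\qquad \mathbb E\Gamma_k\le4^{-k}\,\mathbb E\Gamma_0,\qquad \mathbb E\Gamma_k'\le4^{-k}\,\mathbb E\Gamma_0'.
$$

**Proof of Prop. 3:** We use the accelerated method of [19, Section 3.3], which evaluates gradients only in $X$. On a convex function with $L'$-Lipschitz gradient, its error after $m$ steps is at most $2L'\operatorname{diam}(X)^2/m^2$. Here $L'\le2L$, so

$$
H(x^0)-\min H\le\tfrac12\ell ND^2+4\ell ND^2 .
$$

Join $x^0$ to a minimizer of $H$ by $m$ equal steps. Weak convexity adds at most $\ell ND^2/8$ along this segment, so $H-\min H\le5\ell ND^2$ there. The stopped endpoint agrees with $x^0$ at the frozen agents, so it is admissible in $\mathrm{Step}(H,x^0)$. Applying (5) to $H-\min H$ gives

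$$
\mathbb E\Gamma_0\le\beta\Big(5m\ell+\frac L{2m}\Big)ND^2\le11\beta\sqrt{L\ell}\,ND^2 .
$$

This proves the first bound.

For the other two, condition on the past and consider the $q$-step lift of $J$ at $z$. Normalize $\min J=0$ and put $\Gamma=J(z)$. Let $\gamma$ minimize $J^+$. Comparison with the constant path gives $J^+(\gamma)\le(1+wq)\Gamma\le2\Gamma$. Hence the sum in (2) is at most $2\Gamma/w$, and (5) yields

$$
\mathbb E\,J(\tilde\gamma^s)\le J(\gamma^s)+2\beta\Gamma/w\qquad\text{for every }s .
$$

Stopping does not increase any step length, and the values of $J$ in (2) have total weight at most $2$. Therefore

$$
\mathbb E\,J^+(\tilde\gamma)\le\min J^++4\beta\Gamma/w=\min J^++\Gamma/4 .
$$

The path $\tilde\gamma$ is constant at the frozen agents, so the cluster step does at least as well. Taking $q=W$ and $q=1$ proves the two remaining bounds. ∎

**Proposition 4.** *There is a random $\xi\ge0$ with $\mathbb E\xi\le21Kw\,\mathbb E\Gamma_0$ such that*

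$$
H(y)\ge H(u_0)-\mu\|y-u_0\|^2-\xi\qquad\forall y\in X. \tag{6}
$$

**Proof of Prop. 4:** Put $\Phi_k=J_k-\min J_k$ and $S_K=\Gamma_K$. For $k<K$, write $u_{k+1}=\gamma=(\gamma^1,\dots,\gamma^W)$, with $\gamma^0=z_k$, $\gamma^W=u_k$ and $\delta^s=\gamma^s-\gamma^{s-1}$. Define

$$
S_k=J_{k+1}(\gamma)-2\min J_k=\Phi_k(u_k)+w\sum_{s=0}^{W-1}\big[\Phi_k(\gamma^s)+L\|\delta^{s+1}\|^2\big]. \tag{7}
$$

All terms on the right are nonnegative, so $\Phi_k(u_k)\le S_k$. The constant path gives $\min J_{k+1}\le2J_k(z_k)$. Hence

$$
S_k\le\Phi_{k+1}(u_{k+1})+2\Gamma_k\le S_{k+1}+2\Gamma_k .
$$

Thus $S_k\le2\sum_{l=k}^K\Gamma_l$, and Prop. 3 gives $\sum_{k<K}\mathbb ES_k\le4\,\mathbb E\Gamma_0$.

Set $\xi_K=\Gamma_K$ and $\xi_k=\xi_{k+1}+(K+4)wS_k$. We prove by downward induction that

$$
J_k(y)\ge J_k(u_k)-(K-k)wL\|y-u_k\|^2-\xi_k\qquad\text{for all }y. \tag{8}
$$

For $k=K$, this is the definition of $\Gamma_K$. Let $k<K$. By (7) and averaging, some $p\in\{1,\dots,W-1\}$ satisfies

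$$
L\big(\|\delta^p\|^2+\|\delta^{p+1}\|^2\big)\le\frac{2S_k}{w(W-1)}\le4S_k .
$$

Delete $\gamma^p$ and append $y$, which gives the path

$$
\gamma'=(\gamma^1,\dots,\gamma^{p-1},\gamma^{p+1},\dots,\gamma^W,y).
$$

From (2),

$$
\begin{aligned}
J_{k+1}(\gamma')-J_{k+1}(\gamma)
&=J_k(y)-J_k(u_k)+w\big[J_k(u_k)-J_k(\gamma^p)\big]\\
&\quad+wL\big[2\langle\delta^p,\delta^{p+1}\rangle+\|y-u_k\|^2\big]\\
&\le J_k(y)-J_k(u_k)+5wS_k+wL\|y-u_k\|^2 .
\end{aligned}
$$

From (3) and (7),

$$
\|\gamma'-\gamma\|^2=\|y-u_k\|^2+w\sum_{s=p}^{W-1}\|\delta^{s+1}\|^2\le\|y-u_k\|^2+S_k/L .
$$

Insert both bounds into (8) at level $k+1$, applied to $\gamma'$. Since $(K-k-1)+5\le K+4$, we obtain (8) at level $k$.

Finally, take $\xi=\xi_0$. As $4^{-K}\le w$, we have $\mathbb E\xi\le\big(1+4(K+4)\big)w\,\mathbb E\Gamma_0\le21Kw\,\mathbb E\Gamma_0$. ∎

**Proposition 5.** *The output satisfies $\mathbb E\,r(\hat x)^2\le209\,\mu\,\mathbb E\xi$.*

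**Proof of Prop. 5:** By (6), $\Gamma_0'\le\xi$. Put $S'=\sum_{k=0}^K\Gamma_k'$, so that $\mathbb ES'\le\frac43\mathbb E\xi$ by Prop. 3. Write $v=v_K$ and $e_k=Q_k(v)-\min Q_k$. Since $\min Q_{k+1}\le Q_k(v_k)$,

$$
e_k+wL\|v-v_k\|^2=Q_{k+1}(v)-\min Q_k\le e_{k+1}+\Gamma_k' .
$$

Summing over $k<K$ and using $e_K=\Gamma_K'$ gives

$$
e_0+wL\sum_{k<K}\|v-v_k\|^2\le S' .
$$

Also, (6) and $\min Q_0\le H(v_0)$ give $\mu\|v-v_0\|^2\le e_0+\xi\le S'+\xi$. Therefore the vector

$$
\zeta=\nabla Q_K(v)-\nabla H(v)=4\mu(v-v_0)+2wL\sum_{k<K}(v-v_k)
$$

satisfies $\|\zeta\|^2\le32\mu(S'+\xi)+8\mu S'$. Hence $\mathbb E\|\zeta\|^2\le86\mu\,\mathbb E\xi$.

The gradient of $Q_K$ is Lipschitz with constant $L+6\mu\le7L$. The projected gradient step thus gives

$$
\tfrac72L\|\hat x-v\|^2\le Q_K(v)-Q_K(\hat x)\le\Gamma_K',\qquad 7L(v-\hat x)-\nabla H(v)-\zeta\in N_X(\hat x).
$$

It follows that $r(\hat x)\le8L\|\hat x-v\|+\|\zeta\|$, and so $r(\hat x)^2\le37L\Gamma_K'+2\|\zeta\|^2$. The claim follows because $L\,\mathbb E\Gamma_K'\le Lw\,\mathbb E\xi\le\mu\,\mathbb E\xi$. ∎

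**Remark 1.** Each of Props. 3, 4 and 5 gains one factor $1/W$, up to logarithms. Without the path update, (6) would be available at $z_0$ only with $\xi=\Gamma_0$, and the argument would give the rate $W^{-2}$.

We recall the solution concept of [1] before stating the main results.

**Definition 1.** A pair $(x,\lambda)$ with $x\in X$ is an *$\epsilon$-stationary solution* of (P) if

$$
\operatorname{dist}\big(0,\nabla F(x)+A^\top\lambda+N_X(x)\big)+\|Ax-b\|\le\epsilon .
$$

For $\lambda=\varrho(Ax-b)$, the first term is $r(x)$.

**Theorem 1 (upper bound).** *Assume (A1)–(A3), and allow unrestricted messages and local computation.*

*(a) The output of Algorithm 1 satisfies*

$$
\frac1N\,\mathbb E\,r(\hat x)^2\le4400\,\frac{L^{3/2}\ell^{1/2}D^2\lceil\log_2W\rceil^2}{W^3}.
$$

*(b) For $\alpha\in(0,1)$, with probability at least $1-\alpha$, this output is computed in $O\big(\sqrt{L/\ell}+KW\log(NK/\alpha)\big)$ rounds.*

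*(c) Let $0<\eta\le\ell D$ and $T_*=\sqrt{L/\ell}\,(\ell D/\eta)^{2/3}$. With probability at least $3/4$, a point with $r\le\eta\sqrt N$ can be found in $O(T_*\log^{8/3}N)$ rounds.*

*The implied constants are absolute.*

**Proof of Theorem 1:** (a) By Props. 3–5,

$$
\mathbb E\,r(\hat x)^2\le209\cdot KwL\cdot21Kw\cdot w\sqrt{L\ell}\,ND^2 .
$$

(b) Each gradient step takes one round, and the read-out takes none. Apply Prop. 1 to each of the $2K+1$ cluster steps with failure probability $\alpha/(2K+1)$.

(c) If $T_*\ge N$, every agent collects its connected component and minimizes $H$ on it. Otherwise take $W=\lceil CT_*\log^{2/3}N\rceil$ for a large absolute constant $C$. Then $K=O(\log N)$, and (a) gives $\mathbb E\,r(\hat x)^2\le N\eta^2/8$. Apply Markov's inequality and (b) with $\alpha=1/8$. ∎

**Theorem 2 (lower bound).** *Let $\varrho\ge1$ and $N>T+13\sqrt\varrho$. For every $T$-round algorithm on the path with $N$ agents, even with shared randomness, there is a feasible instance of (P) on which*

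$$
\Pr\left[\frac{r(\hat x)^2}N\ge\frac{\varrho^{3/2}}{34\,(T+13\sqrt\varrho)^3}\right]\ge\frac13 .
$$

*The instance has scalar variables and a separable quadratic objective. It satisfies (A1)–(A3) with $\ell=1$, $a=4$ and $D=2$.*

**Proof of Theorem 2:** The instance consists of chains, each carrying a hidden sign at one end. We show that an output with small residual on a chain reveals this sign more than $T$ hops away. The details are in Appendix C.

For these constants, $T_*=\Theta(\sqrt\varrho\,\eta^{-2/3})$. If $\eta\le10^{-3}$ and $N\ge\sqrt\varrho\,\eta^{-2/3}$, Theorem 2 shows that success probability $3/4$ requires $T\ge\frac16\sqrt\varrho\,\eta^{-2/3}$. In this range, Theorem 1(c) is therefore optimal up to the factor $\log^{8/3}N$.

**Corollary 1.** *Work in the model of Theorem 1, with $\ell$, $a$ and $D$ fixed, $0<\epsilon\le\sqrt N$, and success probability $3/4$.*

*(a) Without coupled constraints, $\tilde O((N/\epsilon^2)^{1/3})$ rounds suffice for an $\epsilon$-stationary solution. For $\ell=1$, $D=2$ and $1/N\le\epsilon\le10^{-4}\sqrt N$, the worst case requires $\Omega((N/\epsilon^2)^{1/3})$ rounds.*

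*(b) If (P) is feasible and $\|\nabla_iF\|\le G$ on $X$ for all $i$, with $G$ fixed, then $\tilde O((N/\epsilon^2)^{5/6})$ rounds suffice.*

**Proof of Corollary 1:** (a) Here $H=F$ and we may take $L=\ell$. Apply Theorem 1(c) with $\eta=\min\{\ell D,\epsilon/\sqrt N\}$. For the lower bound, take the instances of Theorem 2 with $\varrho=1$, drop the coupled constraints, and use $H/5$ as the objective. This objective satisfies (A2) with $\ell=1$. An $\epsilon$-stationary solution has $r\le5\epsilon$, so the bound above applies with $\eta=5\epsilon/\sqrt N$.

(b) Take $\varrho=4(G+1)DN/\epsilon^2$ and $\eta=\min\{\ell D,\epsilon/(2\sqrt N)\}$. Then $T_*=O((N/\epsilon^2)^{5/6})$, and Theorem 1(c) gives $r(\hat x)\le\epsilon/2$.

Choose $\nu\in N_X(\hat x)$ attaining the distance in (1), and let $y$ be feasible. Take the inner product of $\nabla H(\hat x)+\nu$ with $\hat x-y$. Since $\langle\nu,\hat x-y\rangle\ge0$,

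$$
\varrho\|A\hat x-b\|^2\le\big(G\sqrt N+r(\hat x)\big)D\sqrt N\le(G+1)DN .
$$

Thus $\|A\hat x-b\|\le\epsilon/2$, and $(\hat x,\hat\lambda)$ is $\epsilon$-stationary. ∎

## 4 Examples

### 4.1 A chain example

The following chain, in the spirit of [9], separates Algorithm 1 from gradient-type methods. There are no coupled constraints, and

$$
X_0=\{1\},\qquad X_1=\dots=X_{T+1}=[0,1],\qquad f_i=0,\qquad g(x)=-\sum_{i=0}^{T}x_ix_{i+1}.
$$

Start from $x_1=\dots=x_{T+1}=0$. Under projected gradient descent, or the method of [1] with identity proximal matrices, an agent stays at zero until a neighbor is nonzero. Hence $x_{T+1}=0$ throughout the first $T$ iterations.

The first agent with $x_i<1$ has $\nabla_ig\le-1$, so $r\ge1$. With a single chain of $N$ agents, these methods need at least $N-1$ iterations for any $\epsilon<1$. With disjoint copies of the chain, they leave $r^2\ge\lfloor N/(T+2)\rfloor$. Theorem 1 gives $\tilde O(N^{1/3})$ rounds in the first case and $r^2=\tilde O(N/T^3)$ in the second.

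### 4.2 Application: multi-zone buildings

In the HVAC model of [1], each zone keeps copies of its neighbors' temperatures and penalizes its bilinear dynamics. The penalties are smooth local terms, and the copy constraints join adjacent zones. With bounded copies, this part of the model satisfies (A1)–(A3). The fan cost and the total flow limit couple all zones, so the statement below applies only if they are allocated to the zones in advance.

Suppose the network is a box in the grid $\mathbb Z^k$, and the agents know their coordinates and share random bits. Put $M=\lceil2k/\beta\rceil$, draw a uniform shift $\sigma\in\{0,\dots,M-1\}^k$, and use the depths

$$
t_i=\min_{1\le c\le k}\operatorname{dist}(i_c-\sigma_c,\,M\mathbb Z).
$$

Adjacent depths differ by at most one. All depths have the same law, and $\Pr(t_i=s)\le2k/M\le\beta$. These are the only properties of the depths used in Props. 2–5, so Theorem 1(a) still holds.

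Each cluster now has diameter at most $kM$. Algorithm 1 therefore takes $O(\sqrt{L/\ell}+k^2W\log W)$ rounds. For a given root-mean-square accuracy, the number of rounds and the size of each subproblem are bounded independently of the number of zones.

## 5 Conclusion and Future Work

For locally coupled problems with unrestricted messages and local computation, we determined up to logarithms how many rounds are needed to approximate the stationarity condition of discounted proximal ADMM. Root-mean-square accuracy $\eta$ costs $\tilde\Theta(\sqrt\varrho\,\eta^{-2/3})$ rounds, for small $\eta$ and large networks. The method lifts the problem to paths, which can be localized cheaply by stopping each agent at a random time.

Two questions remain open. First, Theorem 2 concerns multipliers of the form $\varrho(Ax-b)$. Definition 1 allows any multiplier, so the exponent $5/6$ in Corollary 1(b) may be improvable. Second, it would be useful to identify problem classes on which the same communication rate can be reached with efficient local computation.

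## Appendix A: Proof of Proposition 1

**Part 1.** Every score changes by at most one across an edge. The same then holds for the order statistics $s_i$ and $s_i'$. Hence $(s_i'-s_i)/2$ changes by at most one, and so does its integer part.

**Part 2.** Extend each agent's two arrivals to its full Poisson process, which does not change the two smallest scores. For fixed $i$, the map $s\mapsto e^{\beta s/2}$ sends the scores of agent $u$ to a Poisson process of rate $e^{-\beta d(u,i)/2}$. Agents in other components are ignored.

The superposition of these processes is a homogeneous Poisson process. The ratio of its first point to its second is uniform on $(0,1)$, whatever the rate. Thus $(s_i'-s_i)/2$ is exponential with rate $\beta$, and

$$
\Pr(t_i=s)=e^{-\beta s}(1-e^{-\beta})\le\beta .
$$

**Part 3.** We have $\Pr(\sigma_{u,1}<\alpha/(2N))\le\alpha/(2N)$. Markov's inequality gives $\Pr(\sigma_{u,2}>4N/\alpha)\le\alpha/(2N)$. So with probability at least $1-\alpha$, all the drawn times lie in $[\alpha/(2N),4N/\alpha]$.

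On this event, an agent's own two tokens beat every token farther away than

$$
R=\tfrac2\beta\ln(8N^2/\alpha^2).
$$

Hence $t_i$ is determined by the draws within distance $R$.

If $t_i\ge1$, then almost surely $s_i'-s_i>2$, so every neighbor of $i$ has the same best token as $i$. All members of a cluster therefore share a best token and lie within distance $2R$ of each other.

By (4), the change in $J$ caused by changing block $i$ does not depend on the blocks of non-neighbors. The cluster step thus splits into one problem per cluster. Each of these depends only on the data and past iterates of the cluster and its neighbors. Every member collects this information in $O(R)$ rounds and computes the same minimizer. ∎

## Appendix B: Proof of Proposition 2

Fix $1\le p\le s$. Put $U=\{i:t_i\ge p\}$ and $\delta_i=\|\gamma_i^p-\gamma_i^{p-1}\|$.

Pass from $\gamma^{p-1}$ to $\gamma^p$ by switching the blocks in the order $1,\dots,N$. Let $c_i$ be the change in $J$ when block $i$ is switched. The $c_i$ are deterministic, and $\sum_ic_i=J(\gamma^p)-J(\gamma^{p-1})$.

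Now pass from $\tilde\gamma^{p-1}$ to $\tilde\gamma^p$ by switching the blocks in $U$ in the same order. When $i\in U$ is switched, every neighbor $j$ has $t_j\ge p-1$. So $j$ is at $\gamma_j^p$ if $j<i$ and $j\in U$, and at $\gamma_j^{p-1}$ otherwise. Non-neighbors do not affect the change. Applying (4) one block at a time, the change is at most

$$
c_i+\sum_{j<i,\ j\notin U}L_{ij}\delta_i\delta_j .
$$

For adjacent $i,j$, the event $\{i\in U,\ j\notin U\}$ implies $t_j=p-1$, so it has probability at most $\beta$. Let $t$ have the common law of the depths. Since $\sum_{j<i}L_{ij}\delta_i\delta_j\le\frac L2\sum_i\delta_i^2$,

$$
\mathbb E\big[J(\tilde\gamma^p)-J(\tilde\gamma^{p-1})\big]\le\Pr(t\ge p)\big[J(\gamma^p)-J(\gamma^{p-1})\big]+\frac{\beta L}2\|\gamma^p-\gamma^{p-1}\|^2 .
$$

Sum over $p=1,\dots,s$ and use $\tilde\gamma^0=\gamma^0$. Summation by parts gives

$$
J(\gamma^0)+\sum_{p=1}^s\Pr(t\ge p)\big[J(\gamma^p)-J(\gamma^{p-1})\big]=\sum_{p=0}^{s-1}\Pr(t=p)J(\gamma^p)+\Pr(t\ge s)J(\gamma^s).
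$$

Since $J\ge0$ and $\Pr(t=p)\le\beta$, inequality (5) follows. ∎

## Appendix C: Proof of Theorem 2

**The instance.** We use a discrete double-obstacle energy (compare [20]) with slowly narrowing obstacles. Set

$$
n=\lceil\pi\sqrt\varrho\,\rceil,\qquad \kappa=2\varrho\big(1-\cos\tfrac\pi n\big),\qquad M=T+3n,\qquad h_i=1-\frac i{2M}.
$$

Then $4\le n\le4.15\sqrt\varrho$ and $4\varrho/n^2\le\kappa\le1$.

A chain has agents $0,\dots,M$ and a sign $\omega\in\{-1,1\}$. Let $X_0=\{\omega\}$, $X_i=[-h_i,h_i]$ for $i\ge1$, $f_i(x_i)=-\kappa x_i^2/2$ and $g=0$. The constraints are

$$
\sqrt{h_{i+1}/h_i}\;x_i-\sqrt{h_i/h_{i+1}}\;x_{i+1}=0,\qquad 0\le i<M .
$$

The point $x_i=\omega h_i$ is feasible. The matrix $A^\top A$ has entries $-1$ next to the diagonal. Since $h_{i-1}+h_{i+1}=2h_i$, its interior diagonal entries equal $2$, and the two end entries are at most $2$. Thus (A1)–(A3) hold with the stated constants, and

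$$
-\nabla_iH(x)=\varrho\,(x_{i-1}-2x_i+x_{i+1})+\kappa x_i,\qquad 0<i<M. \tag{9}
$$

Let $r_i$ be the residual of agent $i$, so that $r^2=\sum_ir_i^2$. Call $i$ an *upper contact* if $x_i=h_i$, and a *lower contact* if $x_i=-h_i$. If $i\ge1$ is not an upper contact, its normal cone lies in $(-\infty,0]$, so

$$
r_i\ge-\nabla_iH(x). \tag{10}
$$

Put $\theta=2\varrho^2/(nM^2)$, and call the chain *good* if its squared residuals sum to less than $\theta$. Consider a good chain with $\omega=1$. The case $\omega=-1$ is symmetric.

**i) Any $n-1$ consecutive agents among $1,\dots,M-1$ include an upper contact.**

Suppose not. Agent $0$ is an upper contact, so there is an upper contact $p\le M-n$ followed by $n-1$ agents that are not upper contacts.

Let $\varphi_j=\sin(\pi j/n)$. Then $\varphi_0=\varphi_n=0$ and $\varphi_{j-1}+\varphi_{j+1}=2\cos(\pi/n)\varphi_j$. Multiply (10) at agent $p+j$ by $\varphi_j$ and sum. By (9), the interior variables cancel, leaving

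$$
\sum_{j=1}^{n-1}\varphi_jr_{p+j}\ge\varrho\sin\frac\pi n\,(x_p+x_{p+n})\ge\frac{2\varrho}n(h_p-h_{p+n})=\frac\varrho M .
$$

As $\sum_j\varphi_j^2=n/2$, the Cauchy–Schwarz inequality gives $\sum_jr_{p+j}^2\ge\theta$, a contradiction.

**ii) No agent $j$ with $n\le j\le M-n$ is a lower contact.**

Suppose $j$ is one. By i), the nearest upper contacts $p<j<p'$ exist and satisfy $p'-p<n$. On $[p,p']$ put $y_i=h_i-x_i$. Then $0\le y_i\le2h_i$, $y_p=y_{p'}=0$ and $y_j\ge1$.

Let $B=\sum_{i=p}^{p'-1}(y_{i+1}-y_i)^2$. The total variation of $y$ is at least $2$, so $B\ge4/n$. The smallest Dirichlet eigenvalue of the second difference on this interval is $2\big(1-\cos\frac\pi{p'-p}\big)\ge\kappa/\varrho$. Hence $\kappa\|y\|^2\le\varrho B$. By (9) and (10),

$$
\sum_{p<i<p'}y_ir_i\ge\varrho B+\kappa\sum_{p<i<p'}y_i(h_i-y_i)\ge\varrho B-\frac\kappa2\|y\|^2\ge\frac{\varrho B}2 .
$$

Consequently

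$$
\sum_{p<i<p'}r_i^2\ge\frac{\varrho^2B^2}{4\|y\|^2}\ge\frac{\kappa\varrho B}4\ge\frac{4\varrho^2}{n^3}\ge\theta,
$$

again a contradiction.

**iii) Many chains are not good.**

Consider the $n-1$ agents $I=\{T+n+1,\dots,T+2n-1\}$. On a good chain, $I$ contains a contact of sign $\omega$ and none of the opposite sign. The outputs on $I$ therefore determine $\omega$.

Place $\lfloor N/(M+1)\rfloor\ge N/(4M)$ disjoint chains along the path, with independent uniform signs. Give any remaining agents $X_i=\{0\}$. In each chain, the agents of $I$ are more than $T$ hops from all data that depend on that chain's sign. Their outputs are thus independent of the sign, and the chain is good with probability at most $1/2$.

The expected fraction of chains that are not good is at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$. By averaging, the same holds for some fixed choice of signs. On that event,

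$$
\frac{r(\hat x)^2}N\ge\frac\theta{16M}=\frac{\varrho^2}{8nM^3}\ge\frac{\varrho^{3/2}}{34\,(T+13\sqrt\varrho)^3}.\qquad∎
$$
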